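# Learning the Basis: Communication-Optimal Adaptive Gradient Quantization for Data-Parallel SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient quantizers follow the statistics of the gradients during training, but their guarantees have the same order as those of fixed quantizers. We determine how much communication can be saved by adapting to second moments. Suppose that the stochastic gradients in $\mathbb R^d$ satisfy $\mathbb E[gg^\top]\preceq\Sigma$ for an unknown matrix $\Sigma$. On convex problems with weight decay $\alpha$, reaching any nontrivial accuracy $\varepsilon$ takes

$$
\Theta\left(\frac{(\operatorname{tr}\Sigma^{1/2})^2}{\alpha\varepsilon}+d\log\det\Big(I+\frac{\Sigma}{\alpha\varepsilon}\Big)\right)
$$

bits, with universal constants, for every spectrum. The lower bound holds for all interactive protocols that encode one stochastic gradient per message, biased or not. The upper bound is attained by SGD with a new polynomial-time unbiased quantizer, ABQ. It has one parameter and needs no shared randomness. It also tracks changes in the gradient statistics without being told when they occur.

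## 1 Introduction

Data-parallel stochastic gradient descent (SGD) spends much of its time exchanging gradients. Unbiased quantization lowers this cost and preserves the usual convergence analysis. A quantizer such as QSGD [2] uses $O(d)$ bits per gradient to keep its variance comparable to the squared norm of the gradient.

Faghri et al. [1] observed that gradient statistics change during training, most visibly when the learning rate drops. Their methods, ALQ and AMQ, refit the quantization levels as training proceeds, and they improve accuracy in practice. Their stated aim is to match full-precision SGD at negligible communication cost. Their code-length bound, however, is still of order $d$ per gradient. Acharya et al. [4] later showed that adaptation does not improve the worst-case rates when only a norm of the gradients is bounded.

This leaves open how much adaptation can save when the gradients have structure, and what it costs to learn that structure over the same channel. We answer both questions for second-moment structure. For a positive semidefinite $d\times d$ matrix $X$, define

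$$
\mathcal B(X)=\big(\operatorname{tr}X^{1/2}\big)^2+d\ln\det(I+X). \tag{1}
$$

The first term is the cost of coding gradients in a good basis. The second is the cost of learning that basis. We always have $\mathcal B(X)\le 2d\operatorname{tr}X$, and $d\operatorname{tr}X$ is the order of the guarantee for fixed quantizers. The ratio between the two can be of order $d$.

### 1.1 Summary of contributions

- We propose Adaptive Basis Quantization (ABQ). It is unbiased and has variance at most a chosen $\rho$ on every gradient. On any sequence of $n$ gradients it uses $O(n+\mathcal B(\sum_t g_tg_t^\top/\rho))$ expected bits. The same bound holds phase by phase for every division of training into phases.
- We determine the communication complexity of regularized stochastic convex optimization with an unknown second-moment matrix, up to universal constants. SGD with ABQ attains it.
- We prove a lower bound for each individual gradient sequence in a random orientation. When there are fewer gradients than parameters, it shows that adaptation replaces the product of the diagonal entries of a regularized Gram matrix by its determinant. Adapting a few levels cannot achieve this gain.

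### 1.2 Related work

QSGD [2] and RATQ [3] have guarantees that depend on the gradients through their norms. Lower bounds for such classes appear in [3, 4, 16], and we use the oracle model of [3, 4] with variable-length messages. Ben Basat et al. [5] compute optimal levels for a given vector, and also treat an entropy constraint.

Learning a transform from previously decoded data is a classical idea in source coding [6]. GradiVeQ [7] and PowerSGD [8] exploit low-dimensional structure in gradients through biased compression. Safaryan et al. [9] design compressors from known smoothness matrices. To our knowledge, no earlier work gives matching bounds for an unknown second-moment matrix with a general spectrum.

ABQ uses several known tools. Buckets and stochastic rounding come from [2], and dropping data with a magnitude-dependent probability comes from [10]. Online ridge leverage sampling and its log-determinant potential are due to Cohen, Musco and Pachocki [11]. Leverage scores are used for distributed regression in [13]. The square-root potential is that of full-matrix AdaGrad [12].

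Our Lemma 3 is a version of known lower bounds for distributed Gaussian mean estimation [14], proved by the Fisher information method of [15]. Alistarh and Korhonen [17] prove a lower bound with a logarithmic precision factor in the message-passing model. Our logarithmic term holds for broadcasts and rests on an inequality of Bobkov and Chistyakov [18].

## 2 Preliminaries: data-parallel SGD

We minimize

$$
F(w)=f(w)+\frac\alpha2\|w\|^2,\qquad w\in\mathbb R^d,
$$

where $f$ is convex and $\alpha>0$ is known. An oracle returns independent stochastic subgradients with

$$
\mathbb E[g(w)]\in\partial f(w),\qquad \mathbb E[g(w)g(w)^\top]\preceq\Sigma\quad\text{for all }w. \tag{2}
$$

The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$. For a target error $\varepsilon$, we write $\delta^2=\alpha\varepsilon$. The letters $c$ and $C$ denote positive universal constants.

In each iteration, $M$ processors draw stochastic gradients at the current iterate and take turns broadcasting quantized versions. Every processor then applies the same update.

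For lower bounds we allow a general **protocol**. In each round, the transcript and public randomness determine whether to stop and, if not, a query point and a prefix-free code of nonempty words. A processor draws a fresh stochastic gradient at that point. It broadcasts a codeword that depends on this gradient, the transcript, and public and private randomness. The final output is any function of the transcript and public randomness. Unbiasedness is not required.

A message may depend on earlier gradients only through the transcript. Some such restriction is necessary, since otherwise one processor could solve the problem alone.

## 3 Adaptive basis quantization

We describe ABQ with variance parameter $\rho=1$. For general $\rho$, divide each gradient by $\sqrt\rho$ before encoding and multiply by $\sqrt\rho$ after decoding. For $X\succeq0$, let

$$
L(X)=\ln\det(I+X),\qquad \Lambda(X)=\operatorname{tr}\big((I+X)^{1/2}-I\big).
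$$

### 3.1 Quantizing one bucket

Bucket $j$ holds a vector $x$ with at most $m=2^j$ coordinates and has a variance budget $v>0$. A bucket that is not sent is decoded as zero. A zero bucket is never sent.

For $x\ne0$, put $q=\|x\|^2/v$, and let $\eta=2^{-l}$ be the smallest power of two that is at least $\min\{1,2q\}$. The bucket is sent with probability $\eta$. In that case, each coordinate of $x/\eta$ is rounded without bias to one of the two adjacent multiples of

$$
\Delta=\sqrt{2v/(\eta m)}.
$$

The message consists of a flag bit, the integers $j$ and $l$ in unary, and the multiples. An integer multiple $z$ is written in unary with a sign, using $|z|+2$ bits.

### 3.2 Learning and forgetting the basis

All processors keep the same matrix $S$, initially zero. They compute an ordered eigenbasis of $H=I+S$ by the same deterministic rule.

> **Algorithm 1 (ABQ).** To transmit a gradient $g$:
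>
> 1. **Learn.** Let $p=\min\{1,g^\top H^{-1}g\}$. With probability $p$, broadcast an *exemplar* $u$. It is obtained by rounding each coordinate of $g/\sqrt p$, in the eigenbasis of $H$, to the nearest multiple of $1/(4\sqrt d)$. If an exemplar is sent, all processors set $S\leftarrow S+uu^\top$.
> 2. **Quantize.** Let $h_1\ge\dots\ge h_d$ be the eigenvalues of the current $H$, and let $x$ be $g$ in its eigenbasis. Set
> $$\omega_i=\frac1d+\frac{\sqrt{h_i}-1}{\Lambda(S)},\qquad\text{with }0/0=0.$$
> For $0\le j\le\log_2d$, quantize the bucket $(x_i)_{2^j\le i<2^{j+1}}$ with budget $v_j=2^j\omega_{2^j}/4$. The decoded buckets form $\hat g$.
> 3. **Forget.** If $\Lambda(S)^2>dL(S)$, all processors set $S\leftarrow0$.

One bit announces whether an exemplar follows, and one bit ends the list of buckets. The integers in an exemplar use a signed Elias code of length at most $2\log_2(1+|z|)+2$.

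Step 3 balances the two terms of (1). Once coding has cost as much as learning did, the processors can afford to learn again. This prevents old statistics from making later messages expensive.

With $K$ stored exemplars, a Householder factorization lets each processor apply the eigenbasis in $O(d(K+1))$ arithmetic operations. Recomputing it after a new exemplar takes $O(dK^2)$ operations and one eigendecomposition of order at most $K$.

## 4 Theoretical guarantees

Proofs are in the appendices. Let $g_1,\dots,g_n$ be the gradients in order of transmission. Each may depend arbitrarily on the past, including earlier quantization errors. We assume only that $\mathbb E\|g_t\|^2<\infty$. For an interval $P$ of steps, write $G_P=\sum_{t\in P}g_tg_t^\top$.

**Theorem 1 (Variance bound).** *Given the past and $g_t$, the output of ABQ satisfies $\mathbb E[\hat g_t]=g_t$ and $\mathbb E\|\hat g_t-g_t\|^2\le\rho$.*

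**Theorem 2 (Code-length bound).** *For every fixed partition $\mathcal P$ of $\{1,\dots,n\}$ into intervals, the expected total number of bits sent by ABQ is at most*

$$
C\Big(n+\sum_{P\in\mathcal P}\mathbb E\,\mathcal B(G_P/\rho)\Big).
$$

The count includes all the bits spent on adaptation. The algorithm knows neither $n$ nor $\mathcal P$. For example, $\mathcal P$ may divide training at the learning-rate drops.

Theorem 1 lets ABQ be used in any convergence analysis that needs only unbiased gradients with bounded variance. We apply it to the problem of Section 2.

**Theorem 3 (ABQ for nonsmooth convex optimization).** *Assume (2). Let $T\ge16(\lambda_1+\operatorname{tr}\Sigma/M)/\delta^2$ and $\rho=MT\delta^2/16$. Starting from $w_0=0$, run*

$$
w_t=w_{t-1}-\frac{2}{\alpha(t+1)}(\bar g_t+\alpha w_{t-1}),
$$

*where $\bar g_t$ averages the $M$ gradients decoded by ABQ in iteration $t$. Then $\bar w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_{t-1}$ satisfies $\mathbb EF(\bar w)-\min F\le\varepsilon$. The expected total communication is at most $C\big(MT+\mathcal B(\Sigma/\delta^2)\big)$ bits.*

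The iteration count is twice what the same analysis requires at full precision.

Let $N^*$ be the least worst-case expected number of bits used by a protocol that reaches expected error $\varepsilon$. The worst case is over all $f$, all oracles satisfying (2), and all $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_d$. The protocol may know these eigenvalues.

**Theorem 4 (Communication complexity).** *There are universal constants $c,C>0$ such that, whenever $\lambda_1\ge C\alpha\varepsilon$,*

$$
c\,\mathcal B\Big(\frac{\Sigma}{\alpha\varepsilon}\Big)\le N^*\le C\,\mathcal B\Big(\frac{\Sigma}{\alpha\varepsilon}\Big).
$$

The hypothesis is necessary up to its constant. If $\lambda_1\le2\alpha\varepsilon$, then $w=0$ already has error at most $\varepsilon$.

The next bound concerns unbiased schemes. It allows the encoder unlimited memory and even knowledge of future gradients.

**Theorem 5 (Lower bound for each sequence).** *Fix $g_1,\dots,g_n$, and let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $G=\sum_tg_tg_t^\top$. Consider a prefix-free scheme, possibly with shared randomness, applied to $Og_1,\dots,Og_n$ for a uniformly random orthogonal matrix $O$. Suppose that for every $O$ its errors $e_t$ satisfy $\mathbb Ee_t=0$, $\mathbb E\|e_t\|^2\le\rho$, and $\mathbb E\langle e_s,e_t\rangle=0$ for $s\ne t$. Then its expected number of bits is at least*

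$$
\sum_{i=1}^d\frac{d-i}2\log_2\Big(1+\frac{\sigma_i^2}\rho\Big)\ \ge\ \frac{d-1}4\log_2\det(I+G/\rho).
$$

The errors are orthogonal for every quantizer that is unbiased given the past. Theorem 5 has two consequences.

**ABQ is optimal sequence by sequence in high dimension.** Let $d\ge\max\{n,2\}$ and $\rho\ge\frac1n\sum_t\|g_t\|^2$. If $x_1,\dots,x_n$ are the leading eigenvalues of $G/\rho$, then

$$
\Big(\sum_i\sqrt{x_i}\Big)^2\le\sum_i\frac{x_i}{1+x_i}\,\sum_i(1+x_i)\le2n\,L(G/\rho).
$$

Thus ABQ uses $O(n+dL(G/\rho))$ bits in every orientation. This matches Theorem 5 up to a constant factor and $O(1)$ bits per gradient.

**A few adaptive parameters do not suffice.** Suppose that the decoder's state, such as a list of levels, fits in $\beta$ bits. Attach the state to each message and apply Theorem 5 to each step separately. The scheme needs at least

$$
\frac{d-1}2\sum_{t=1}^n\log_2\Big(1+\frac{\|g_t\|^2}{\rho}\Big)-n\beta \tag{3}
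$$

bits. Fixed quantizers are the case $\beta=0$.

## 5 Evaluation on model spectra

The table evaluates Theorem 4 on spectra whose trace is of order one. Constants may depend on the exponent $a$. In each row, the guarantee based on gradient norms is $d/\delta^2$. By (3), fixed quantizers need this order to meet the variance in Theorem 3 on randomly oriented gradients of constant norm.

| Spectrum | Optimal total bits, attained by ABQ |
|---|---|
| $\lambda_i=1/d$ | $d/\delta^2$ |
| $\lambda_1=\dots=\lambda_k=1/k$, the rest zero | $k/\delta^2+dk\log\frac1{k\delta^2}$ |
| $\lambda_i=i^{-a}$, $1<a<2$ | $d^{2-a}/\delta^2+d\,\delta^{-2/a}$ |
| $\lambda_i=i^{-a}$, $a>2$ | $1/\delta^2+d\,\delta^{-2/a}$ |
| $\lambda_i=e^{-i}$ | $1/\delta^2+d\log^2(1/\delta)$ |

In the last two rows, a sufficiently long run matches the full-precision rate with $O(1)$ bits per gradient on average, whatever the dimension.

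## 6 Conclusions

Adapting to second moments can reduce the communication of SGD by a factor of order $d$. Formula (1) gives the optimal cost up to universal constants, including the cost of learning. ABQ attains it and follows changing statistics without an update schedule.

The results are theoretical. We assume exact arithmetic and have not optimized constants. We bound expected total length, and exemplar messages are long. Processors must also hear each exemplar before the next message is encoded. The optimal cost under a hard limit on every message, or with fully simultaneous messages, remains open.

## A Matrix inequalities

Let $\Psi$ be $L$ or $\Lambda$. Their gradients are $(I+X)^{-1}$ and $\frac12(I+X)^{-1/2}$. Both are positive definite and decreasing in the semidefinite order. Integrating along segments gives, for $0\preceq X\preceq X'$ and $Y\succeq0$,

$$
\Psi(X'+Y)-\Psi(X')\le\Psi(X+Y)-\Psi(X), \tag{4}
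$$

$$
\operatorname{tr}\big(Y\nabla\Psi(X+Y)\big)\le\Psi(X+Y)-\Psi(X)\le\operatorname{tr}\big(Y\nabla\Psi(X)\big). \tag{5}
$$

In particular, $\Psi$ is increasing and subadditive, and

$$
\Lambda(X+uu^\top)-\Lambda(X)\le\Lambda(uu^\top)\le\|u\|. \tag{6}
$$

Write $\nu(X)=\operatorname{tr}X^{1/2}$. Comparing eigenvalues gives $L\le2\Lambda\le2\nu$. Cauchy–Schwarz, with equality approached as $Q\to X^{1/2}$, gives

$$
\nu(X)^2=\inf_{Q\succ0}\operatorname{tr}(Q)\operatorname{tr}(Q^{-1}X).
$$

Hence $\nu^2$ is increasing, concave and **superadditive**. It follows that $\mathcal B$ is increasing and concave, and that $\mathcal B(sX)\le s\mathcal B(X)$ for $s\ge1$.

## B Proof of Theorem 1 (variance bound)

**Lemma 1.** *The bucket quantizer is unbiased, has variance at most $v$, and sends at most $26m\|x\|^2/v+m2^{-m}$ bits in expectation.*

*Proof.* Unbiasedness is immediate. The variance is at most

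$$
\|x\|^2(1/\eta-1)+\eta m\Delta^2/4.
$$

The second term equals $v/2$. The first vanishes if $\eta=1$. Otherwise $\eta\ge2q$, and the first term is at most $v/2$.

The header has $j+l+3\le3m+l$ bits. The expected length is therefore at most $\eta(5m+l)+\|x\|_1/\Delta$. We have $\eta\le4q$ and

$$
\|x\|_1/\Delta\le m\sqrt{\eta q/2}\le\sqrt2\,mq.
$$

Considering $l\le m$ and $l>m$ separately gives $\eta l\le\eta m+m2^{-m}$. Adding these bounds proves the lemma. ∎

Take $\rho=1$ and condition also on the outcome of Step 1. The $\omega_i$ are nonincreasing and sum to at most 2. Thus

$$
\sum_jv_j=\frac14\sum_j2^j\omega_{2^j}\le\frac12\sum_i\omega_i\le1.
$$

The buckets occupy orthogonal subspaces, so Lemma 1 proves Theorem 1. ∎

## C Proof of Theorem 2 (code-length bound)

Take $\rho=1$. At step $t$, let $p_t$ be the probability in Step 1 and let $\xi_t$ indicate that the exemplar is sent. Put $a_t=g_t/\sqrt{p_t}$, and let $u_t$ be its rounding, whether or not it is sent. If $g_t=0$, put $a_t=u_t=0$. These vectors are determined before $\xi_t$ is drawn, and $\|u_t-a_t\|\le1/8$.

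For an interval $J$, let

$$
S_J=\sum_{t\in J}\xi_tu_tu_t^\top,\qquad K_J=\sum_{t\in J}\xi_t,\qquad L_J=L(S_J),\qquad \Lambda_J=\Lambda(S_J).
$$

The resets divide time into *epochs*. We call the intervals of $\mathcal P$ *phases*.

### C.1 The cost of an epoch

Fix a step with $g\ne0$ and omit $t$. Let $S^-$ be the state before Step 1, and let $S^+=S^-+uu^\top$. Use the same superscripts for $H$, $L$ and $\Lambda$. Put

$$
\tau=a^\top(H^-)^{-1}a=\max\{1,\ g^\top(H^-)^{-1}g\}.
$$

Since $H^-\succeq I$, the determinant lemma gives

$$
L^+-L^-\ge\ln\big(1+(\sqrt\tau-\tfrac18)^2\big)\ge\ln(1+\tfrac34\tau)\ge\tfrac12. \tag{7}
$$

Every epoch $J$ therefore satisfies

$$
K_J\le2L_J\le4\Lambda_J. \tag{8}
$$

Also $\|a\|\ge1$, so $\|u\|\le\frac98\|a\|$. Consequently

$$
\mathbb E\sum_t\xi_t\|u_t\|^2\le2\,\mathbb E\sum_t\|g_t\|^2<\infty. \tag{9}
$$

**Lemma 2.** *The expected number of bits is at most*

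$$
C\Big(n+\mathbb E\sum_{\text{epochs }J}(dL_J+\Lambda_J^2)\Big).
$$

*Proof.* First consider an exemplar. In the eigenbasis of $H^-$, write the coordinates of $a$ as $\sqrt{h_i^-}\,b_i$, so that $\sum_ib_i^2=\tau$. The transmitted integers satisfy

$$
1+|z_i|\le\sqrt{h_i^-}\,\big(\tfrac32+4\sqrt d\,|b_i|\big).
$$

By Jensen's inequality and (7), their total length is at most

$$
\frac{L^-}{\ln2}+2d\log_2(\tfrac32+4\sqrt\tau)+2d\le C\big(L^-+d(L^+-L^-)\big).
$$

Over an epoch these lengths sum to at most $C(K_JL_J+dL_J)$. By (8), this is at most $C(\Lambda_J^2+dL_J)$.

Now consider Step 2, with its current matrices $S$ and $H$. If $h_i\le4$, then $1/\omega_i\le4d/h_i$. If $h_i>4$, then $1/\omega_i\le2\Lambda(S)/\sqrt{h_i}$. Within bucket $j$ we have $\omega_i\le\omega_{2^j}$. Lemma 1 therefore bounds the expected length, including the two extra flags, by

$$
4+104\sum_i\frac{x_i^2}{\omega_i}\le C\big(1+d\,g^\top H^{-1}g+\Lambda(S)\,g^\top H^{-1/2}g\big). \tag{10}
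$$

If $p=1$, then $H=H^+$. If $p<1$, then $u^\top(H^-)^{-1}u\le(9/8)^2<2$, so $H^+\preceq3H^-\preceq3H$. In both cases, for $\beta\in\{\frac12,1\}$,

$$
g^\top H^{-\beta}g\le3p\,a^\top(H^+)^{-\beta}a\le6p\big(u^\top(H^+)^{-\beta}u+\tfrac1{64}\big).
$$

We have $u^\top(H^+)^{-1}u\le1$. By (5), $u^\top(H^+)^{-1/2}u\le2(\Lambda^+-\Lambda^-)$. Since $\Lambda(S)\le\Lambda^+$, the quantity (10) is at most

$$
C\Big(1+p\big[d+\Lambda^+(\Lambda^+-\Lambda^-+1)\big]\Big).
$$

The bracket is determined before $\xi$ is drawn, so we may replace $p$ by $\xi$ under the expectation. Over the steps of an epoch with $\xi=1$, the brackets sum to at most $dK_J+\Lambda_J(\Lambda_J+K_J)$. Applying (8) completes the proof. ∎

### C.2 Comparing exemplars with gradients

For an interval $J$ and $t\in J$, put $G_{J,t}=\sum_{s\in J,\,s\le t}g_sg_s^\top$. Build $G_J+S_J$ in time order, adding first $g_tg_t^\top$ and then $\xi_tu_tu_t^\top$ at each step. Applying (4) to each addition gives

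$$
\Psi(S_J)\le\Psi(G_J)+\sum_{t\in J}\xi_t\big[\Psi(G_{J,t}+u_tu_t^\top)-\Psi(G_{J,t})\big]. \tag{11}
$$

By (5), we also have

$$
\sum_{t\in J}g_t^\top\nabla\Psi(G_{J,t})\,g_t\le\Psi(G_J). \tag{12}
$$

Both inequalities hold on every sample path.

**The learning term.** Take $\Psi=L$ and let $J=P$ be a phase. By (5), the bracket in (11) is at most $2a_t^\top(I+G_{P,t})^{-1}a_t+1/32$. Taking expectations and using (12) gives

$$
\mathbb EL_P\le3\,\mathbb EL(G_P)+\mathbb EK_P/32. \tag{13}
$$

**The coding term.** Take $\Psi=\Lambda$ and let $J$ be the epoch containing $t$. By (5) and (6), the bracket in (11) is at most $y_t+1/8$, where

$$
y_t=\min\big\{\|a_t\|,\ a_t^\top(I+G_{J,t})^{-1/2}a_t\big\}.
$$

By (12), $\sum_{t\in J}p_ty_t\le2\Lambda(G_J)$. With $R_J=\sum_{t\in J}(\xi_t-p_t)y_t$, we obtain

$$
\Lambda_J\le3\Lambda(G_J)+R_J+K_J/8.
$$

The last term is at most $\Lambda_J/2$ by (8). Hence

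$$
\Lambda_J^2\le72\,\nu(G_J)^2+8R_J^2. \tag{14}
$$

For $s<t$, both $y_t$ and the event that $s$ and $t$ share an epoch are determined before $\xi_t$ is drawn. The cross terms in $\sum_JR_J^2$ thus have mean zero, and

$$
\mathbb E\sum_JR_J^2\le\mathbb E\sum_tp_ty_t^2\le\mathbb E\sum_t\|g_t\|^2. \tag{15}
$$

### C.3 Charging epochs to phases

Set

$$
V=\sum_P\mathbb E\,\nu(G_P)^2,\qquad W=\sum_P\mathbb EL(G_P).
$$

Superadditivity of $\nu^2$ gives $\mathbb E\sum_t\|g_t\|^2\le V$.

Call an epoch *inner* if it ends with a reset and lies within one phase. Define

$$
A=\sum_{J\text{ inner}}\Lambda_J^2,\qquad B=\sum_{J\text{ not inner}}L_J.
$$

By (14), (15) and superadditivity within each phase, $\mathbb EA\le80V$.

If an epoch is not inner, it contains the first or the last step of every phase that it meets. Each phase therefore meets at most two such epochs. Subadditivity and monotonicity of $L$ give $B\le2\sum_PL_P$.

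An inner epoch has $dL_J<\Lambda_J^2$. By (8), the total number of exemplars is thus at most $2B+2A/d$. Now (13) yields

$$
\mathbb EB\le6W+\frac{\mathbb EB}8+\frac{\mathbb EA}{8d}.
$$

Since $B\le\sum_t\xi_t\|u_t\|^2$, its expectation is finite by (9). We conclude that $d\,\mathbb EB\le7dW+12V$.

Finally, just before the last exemplar of any epoch, the state satisfies $\Lambda^2\le dL$. By (6),

$$
\Lambda_J^2\le2dL_J+2\sum_{t\in J}\xi_t\|u_t\|^2.
$$

Use this for the epochs that are not inner, and use $dL_J<\Lambda_J^2$ for the inner ones. Then

$$
\mathbb E\sum_J(dL_J+\Lambda_J^2)\le2\,\mathbb EA+3d\,\mathbb EB+4V\le C(V+dW).
$$

Lemma 2 now proves Theorem 2. ∎

## D Proof of Theorem 3 (convex optimization)

We use the following result of [19]. If $F$ is $\alpha$-strongly convex and its unbiased stochastic subgradients have second moment at most $D^2$ along the trajectory, then the step sizes and averaging in Theorem 3 give expected error at most $2D^2/(\alpha(T+1))$.

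Condition (2) implies $\|\mathbb Eg(w)\|^2\le\lambda_1$. The sampling and quantization errors are martingale differences, so

$$
\mathbb E\|\bar g_t\|^2\le\lambda_1+\frac{\operatorname{tr}\Sigma+\rho}M\le\frac{T\delta^2}8.
$$

For $t\ge1$, the vector $-\alpha w_t$ is a convex combination of $\bar g_1,\dots,\bar g_t$. Hence $\mathbb E\|\bar g_t+\alpha w_{t-1}\|^2\le T\delta^2/2$. The expected error is at most $\delta^2/\alpha=\varepsilon$.

The $MT$ gradients satisfy $\mathbb E\sum gg^\top/\rho\preceq16\Sigma/\delta^2$. Theorem 2 with one phase and the concavity of $\mathcal B$ give the communication bound. ∎

## E Proof of Theorem 4 (communication complexity)

For the upper bound, apply Theorem 3 with $M=1$ and $T=\lceil32\operatorname{tr}\Sigma/\delta^2\rceil\le33\,\mathcal B(\Sigma/\delta^2)$. The state of ABQ is a function of the transcript, so this is a protocol in the sense of Section 2.

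### E.1 Reduction to mean estimation

Consider a protocol with expected error at most $\varepsilon$ and expected length at most $N$. Let the oracle return independent copies of a vector $X$ with mean $\mu$, so that $f(w)=\langle\mu,w\rangle$. Then

$$
F(w)-\min F=\frac{\|\alpha w+\mu\|^2}{2\alpha}.
$$

Call the law of $X$ *valid* if the $i$th eigenvalue of $\mathbb E[XX^\top]$ is at most $\lambda_i$ for every $i$. A valid law satisfies (2) for some admissible $\Sigma$. For such a law, $\hat\mu=-\alpha\hat w$ has mean squared error at most $2\delta^2$.

Stop the protocol after $b=\lfloor1000N\rfloor$ bits, and put $r=50\delta$. By Markov's inequality, on every valid law,

$$
\Pr(\|\hat\mu-\mu\|\le r)\ge0.998. \tag{16}
$$

Each construction below turns the protocol into one among players with fixed inputs, who may speak repeatedly. Once all coins are fixed, there are at most $2^b$ transcripts. The inputs that produce a given transcript form a product set, since each message constrains only the input of its sender.

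**Lemma 3.** *Let $D$ be a positive diagonal matrix and let $\theta\sim\mathcal N(0,\gamma^2D/\operatorname{tr}D)$. Finitely many players hold $Y_j=\theta+DZ_j$, where the $Z_j$ are independent standard Gaussian vectors, independent of $\theta$. Suppose that they broadcast at most $b$ bits, and that an estimate computed from the transcript is within $\gamma/10$ of $\theta$ with probability at least $0.99$. Then $b\ge(\operatorname{tr}D)^2/(50\gamma^2)$.*

*Proof.* Fix the coins so that the success probability remains at least $0.99$. Let $\Pi$ be the transcript and let $v$ be a unit vector in the direction of the estimate, chosen arbitrarily if the estimate is zero.

On success, $\langle v,\theta\rangle\ge\|\theta\|-\gamma/5$. Since $\mathbb E\|\theta\|^2=\gamma^2$ and $\mathbb E\|\theta\|^4\le3\gamma^4$, Hölder's inequality gives $\mathbb E\|\theta\|\ge\gamma/\sqrt3$. Applying Cauchy–Schwarz on the failure event,

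$$
\mathbb E\langle v,\theta\rangle\ge\frac\gamma{\sqrt3}-\frac\gamma5-\frac{2\gamma}{10}\ge\frac\gamma6.
$$

The Gaussian vector $\theta-(\gamma^2/\operatorname{tr}D)\sum_jZ_j$ is uncorrelated with every $Y_j$, so it is independent of $v$. With $\zeta_j=\mathbb E[Z_j\mid\theta,\Pi]$, this gives

$$
\mathbb E\langle v,\theta\rangle=\frac{\gamma^2}{\operatorname{tr}D}\,\mathbb E\Big\langle v,\sum_j\zeta_j\Big\rangle.
$$

The product structure makes the $Z_j$ independent given $(\theta,\Pi)$. Hence $\mathbb E\langle\zeta_i,\zeta_j\rangle=\mathbb E\langle Z_i,Z_j\rangle=0$ for $i\ne j$.

For a standard Gaussian vector $Z$, an event $\mathcal E$, and $\zeta=\mathbb E[Z\mid\mathcal E]$, Jensen's inequality gives $e^{\|\zeta\|^2}\le e^{\|\zeta\|^2/2}/\Pr(\mathcal E)$. Apply this to the concatenation of the $Z_j$, conditionally on $\theta$. With entropy measured in nats,

$$
\mathbb E\Big\|\sum_j\zeta_j\Big\|^2=\sum_j\mathbb E\|\zeta_j\|^2\le2\operatorname{Ent}(\Pi\mid\theta)\le2b\ln2.
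$$

Thus $\gamma/6\le\gamma^2\sqrt{2b\ln2}/\operatorname{tr}D$, which proves the lemma. ∎

Let $k$ be the number of eigenvalues that are at least $C_0\delta^2$, for a large universal constant $C_0$ fixed in E.2 and E.3. The hypothesis of the theorem ensures $k\ge1$.

A matrix $U$ with at most $d$ independent columns $u_i\sim\mathcal N(0,I_d/d)$ has $\mathbb E\|U\|_{\rm op}\le2$. Fix a universal $\kappa\ge1$ such that $\|U\|_{\rm op}^2\le\kappa$ with probability at least $0.999$.

### E.2 Coding the leading directions

Work in the first $k$ coordinates. Let $D=\operatorname{diag}(\sqrt{\lambda_i/2})_{i\le k}$ and $\gamma=10r$. Draw $\theta$ as in Lemma 3, and let the oracle return $X=\theta+DZ$ with a fresh $Z$ in each round.

Its second moment is $D^2+\theta\theta^\top$, so the law is valid if $\|D^{-1}\theta\|\le1$. For large $C_0$,

$$
\mathbb E\|D^{-1}\theta\|^2\le2\gamma^2/\lambda_k\le0.001.
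$$

By (16) and Lemma 3, with one player per round,

$$
b\ge\frac c{\delta^2}\Big(\sum_{i\le k}\sqrt{\lambda_i}\Big)^2. \tag{17}
$$

### E.3 Learning the leading directions

Draw $u_1,\dots,u_k$ as above. The oracle picks a uniform $i\le k$ and returns $\sqrt{k\lambda_i/\kappa}\,u_i$. Its second moment is $\kappa^{-1}U\operatorname{diag}(\lambda_i)U^\top$, so the law is valid when $\|U\|_{\rm op}^2\le\kappa$. Its mean is

$$
\mu=\sum_{i\le k}V_i,\qquad V_i=\sqrt{\frac{\lambda_i}{\kappa k}}\,u_i.
$$

Give $u_i$ to player $i$, and count the oracle's choices of index among the coins. Fix the coins so that $\|\hat\mu-\mu\|\le r$ with probability at least $0.99$.

Transcripts of probability below $2^{-b-2}$ have total probability at most $1/4$. Some transcript therefore has probability at least $2^{-b-2}$ and conditional success probability at least $1/2$. Condition on it. The $V_i$ remain independent, and each is restricted to a set of prior probability $P_i$, where $\prod_iP_i\ge2^{-b-2}$.

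Let $\mathsf m(V)$ denote the essential supremum of the density of $V$. Bobkov and Chistyakov [18] prove that independent random vectors in $\mathbb R^d$ with bounded densities satisfy

$$
\mathsf m\Big(\sum_iV_i\Big)^{-2/d}\ge\frac1e\sum_i\mathsf m(V_i)^{-2/d}.
$$

In our case $\mathsf m(V_i)^{-2/d}\ge2\pi\lambda_iP_i^{2/d}/(\kappa kd)$. Let $\bar\lambda$ be the geometric mean of $\lambda_1,\dots,\lambda_k$. The arithmetic–geometric mean inequality gives

$$
\mathsf m(\mu)^{-2/d}\ge\frac{2\pi\bar\lambda}{e\kappa d}\,2^{-2(b+2)/(kd)}.
$$

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, and one such ball has conditional probability at least $1/2$. Combining these facts,

$$
\bar\lambda\le64e^2\kappa r^2\,2^{2b/(kd)}.
$$

Since $\lambda_i\ge C_0\delta^2$ for $i\le k$, a sufficiently large $C_0$ gives

$$
b\ge\frac d2\sum_{i\le k}\log_2\frac{\lambda_i}{64e^2\kappa r^2}\ge c\,d\sum_{i\le k}\ln\Big(1+\frac{\lambda_i}{\delta^2}\Big). \tag{18}
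$$

### E.4 The remaining directions

Suppose that $s=\sum_{i>k}\lambda_i>0$. Let $\gamma=C_1\delta$ and $\theta\sim\mathcal N(0,\gamma^2I/d)$. For $i>k$, give player $i$ the vector

$$
Y_i=\theta+\sqrt{\frac s{4\kappa}}\,u_i.
$$

The oracle returns $Y_i$ with probability $\lambda_i/s$. Its mean satisfies

$$
\mathbb E\|\mu-\theta\|^2=\frac{\sum_{i>k}\lambda_i^2}{4\kappa s}\le C_0\delta^2.
$$

Choose $C_1$ so that $\|\mu-\theta\|+r\le\gamma/10$ with probability at least $0.999$.

The oracle's second moment is at most

$$
2\theta\theta^\top+\frac1{2\kappa}\sum_{i>k}\lambda_iu_iu_i^\top.
$$

If $\|U\|_{\rm op}^2\le\kappa$, the second summand has $j$th eigenvalue at most $\lambda_{k+j}/2$, where $\lambda_i=0$ for $i>d$. By interlacing, for $j\ge2$ the sum has $j$th eigenvalue at most $\lambda_{k+j-1}/2\le\lambda_j$. Its first eigenvalue is at most $\lambda_1$ if $\|\theta\|^2\le\lambda_1/4$. This last event has probability at least $0.999$ once the constant in the theorem's hypothesis is at least $4000C_1^2$.

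By (16), $\hat\mu$ is within $\gamma/10$ of $\theta$ with probability at least $0.99$. Lemma 3 with $D=\sqrt{s/(4\kappa d)}\,I$ gives

$$
b\ge c\,ds/\delta^2. \tag{19}
$$

This bound is trivial when $s=0$.

Finally, Cauchy–Schwarz and $\ln(1+x)\le x$ give

$$
\mathcal B(\Sigma/\delta^2)\le\frac2{\delta^2}\Big(\sum_{i\le k}\sqrt{\lambda_i}\Big)^2+d\sum_{i\le k}\ln\Big(1+\frac{\lambda_i}{\delta^2}\Big)+\frac{3ds}{\delta^2}.
$$

By (17)–(19), the right side is at most $Cb\le1000CN$. ∎

## F Proof of Theorem 5 (lower bound for each sequence)

**Lemma 4.** *A probability measure on the unit sphere of $\mathbb R^m$, $m\ge2$, with mean $z$ has relative entropy at least $-\frac{m-1}2\ln(1-\|z\|^2)$ with respect to the uniform measure.*

*Proof.* One coordinate $Y$ of a uniform point has density proportional to $(1-y^2)^{(m-3)/2}$. Let $\psi(s)=\ln\mathbb Ee^{sY}$, and let $\mathbb E_s$ denote expectation under the law tilted by $e^{sY}$. For $s\ge0$, integration by parts gives

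$$
(m-1)\psi'(s)=s\,\mathbb E_s[1-Y^2]\le s\big(1-\psi'(s)^2\big).
$$

The Legendre transform $\psi^*$ therefore has derivative at least $(m-1)y/(1-y^2)$ on $[0,1)$. By the Donsker–Varadhan formula, the relative entropy is at least $\psi^*(\|z\|)$. Integrating the derivative bound from $\psi^*(0)=0$ proves the lemma. ∎

Write a singular value decomposition $[g_1\ \cdots\ g_n]=\sum_i\sigma_ib_ic_i^\top$, and put $v_i=Ob_i$. Let $\hat g_t$ be the decoded version of $Og_t$. For $\sigma_i>0$, define

$$
\hat v_i=\sigma_i^{-1}\sum_tc_i(t)\,\hat g_t.
$$

Given $O$, this is an unbiased estimate of $v_i$. The errors are orthogonal and $\|c_i\|=1$, so its variance is at most $\beta_i=\rho/\sigma_i^2$. The shrunk estimate $\hat v_i/(1+\beta_i)$ thus has mean squared error at most $\beta_i/(1+\beta_i)$.

Let $\Pi$ be the transcript and $\Omega$ the shared randomness. Put $z_i=\mathbb E[v_i\mid\Pi,\Omega,v_{<i}]$. Conditional expectation minimizes squared error, so

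$$
\mathbb E\big[1-\|z_i\|^2\big]\le\frac{\beta_i}{1+\beta_i}.
$$

Given $\Omega$ and $v_{<i}$, the vector $v_i$ is uniform on the unit sphere of a space of dimension $d-i+1$. For $i<d$, Lemma 4 and Jensen's inequality give, in bits,

$$
I(v_i;\Pi\mid\Omega,v_{<i})\ge\frac{d-i}2\log_2\Big(1+\frac{\sigma_i^2}\rho\Big).
$$

By the chain rule, these mutual informations sum to at most the entropy of $\Pi$ given $\Omega$. That entropy is at most the expected length of $\Pi$. This proves the first inequality, even if the encoder knows all of $O$.

The second follows from Chebyshev's sum inequality, since both $d-i$ and $\log_2(1+\sigma_i^2/\rho)$ are nonincreasing in $i$. ∎
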